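\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lall}{\mathcal{L}^*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cdl}{\mathsf{CDL}}
\newcommand{\ce}{\mathsf{CE}}
\newcommand{\ece}{\mathsf{ECE}}
\newcommand{\thr}{\mathsf{thr}}
\newcommand{\Ber}{\mathsf{Ber}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{Calibration Decision Loss Through a Sliding Window}
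\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The calibration decision loss $\cdl_\K$ is the most that a decision maker can gain, under any bounded proper loss, by passing a prediction through a function from a class $\K$. Gopalan, Stavropoulos, Talwar and Tankala (2025) characterized this quantity for every translation-invariant class containing the identity. We give short proofs of their characterizations.
\begin{itemize}
\item {\bf Calibration error.} We prove that $\frac13\ce^2\le\cdl_\K\le 2\,\ce$, where $\ce$ is the calibration error weighted by upper thresholds of $\K$ and lower thresholds of the identity. The lower bound, which is the difficult direction, comes from an identity: the squared calibration error of a weight function is the integral of a local regret over the positions of a sliding window.
\item {\bf Sample complexity.} If the thresholds of $\K$ have VC dimension $d$, the same preliminary lemmas show that $O(d/\eps^2)$ samples suffice for testing $\cdl_\K$, and that $\sqrt{d/3}$ are necessary for auditing it.
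\end{itemize}
\end{abstract}

\section{Introduction}

Suppose a forecaster announces a probability $p\in[0,1]$ for a label $y\in\{0,1\}$, and let $J$ be the joint distribution of $(p,y)$. The forecaster is \emph{perfectly calibrated} if $\E[y\mid p]=p$. There are two common ways to measure a departure from this condition, and this paper concerns the relation between them.

\subsection{Calibration Error From Weight Functions}

One can fix a class $\mathcal W$ of weights $w:[0,1]\to[-1,1]$ and ask how well any of them correlates with the residual \cite{GKSZ22}:
\[
  \ce_{\mathcal W}(J)=\sup_{w\in\mathcal W}\E[w(p)(y-p)].
\]
Allowing every weight gives the expected calibration error $\ece(J)=\E|\E[y\mid p]-p|$. Weights given by intervals lead to the cutoff calibration error of \cite{RSBRW25}.

\subsection{Calibration Error From Regret}

One can also ask how much a decision maker would gain by replacing $p$ with $\kappa(p)$. Hu and Wu \cite{HW24} maximize this gain over all bounded proper losses and all $\kappa$, and call the result the calibration decision loss. Building on \cite{KLST23}, they show that it lies between $\ece^2$ and $2\,\ece$. Like $\ece$, it cannot be estimated from finitely many samples.

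A remedy is to restrict $\kappa$. Rossellini et al.\ \cite{RSBRW25} bound the gain from monotone post-processings by twice the cutoff calibration error. Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT25} treat general classes $\K$. They show that the restricted measure $\cdl_\K$ is quadratically related to a weight-restricted calibration error, and that a VC dimension governs its sample complexity. Later papers pursue a different remedy, keeping all post-processings but perturbing or rounding the prediction first \cite{GSTT26,BHNU26}.

\paragraph{Our work:} Our main result is a simpler proof of the quadratic characterization \cite[Theorem 5.2]{GSTT25}, for all valid classes and all distributions, with explicit constants. The original is the only earlier proof we know in this generality. Ours starts from the definitions and uses nothing beyond bounded convergence and Fubini's theorem. As a by-product we shorten the proof of the sample complexity theorem \cite[Theorem 4.1]{GSTT25}. We do not revisit that paper's results on computational efficiency or omniprediction.

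\section{Overview of Our Results}

\subsection{Definitions}

The definitions are those of \cite{GSTT25}. Write $[x]_a^b$ for the point of $[a,b]$ nearest to $x$. Let $\sign_+(x)$ be $+1$ for $x\ge0$ and $-1$ otherwise. For $t,v\in\R$, define functions on $[0,1]$ by
\[
  \tau_t(p)=[p+t]_0^1,\qquad s_v(p)=\sign_+(p-v).
\]
Intervals may contain or omit either endpoint. Post-processings are measurable functions $[0,1]\to[0,1]$, and unmarked expectations are over $(p,y)\sim J$.

\begin{definition}[Proper Losses]
A loss $\ell:[0,1]\times\{0,1\}\to\R$ is \emph{proper} if, for each $p\in[0,1]$, the choice $q=p$ minimizes $\E_{y\sim\Ber(p)}[\ell(q,y)]$. The class $\Lall$ consists of the proper losses with $|\ell(q,1)-\ell(q,0)|\le1$ for every $q$.
\end{definition}

\begin{definition}[Valid Classes and Their Thresholds]
A class $\K$ of post-processings is \emph{valid} if it contains the identity, and contains $\tau_t\circ\kappa\circ\tau_{t'}$ whenever $\kappa\in\K$ and $t,t'\in\R$. Its threshold classes are
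\[
  \thr(\K)=\{s_{1/2}\circ\kappa:\kappa\in\K\},\qquad
  \thr'(\K)=\thr(\K)\cup\{-s_v:v\in\R\}.
\]
\end{definition}

\begin{definition}[Calibration Decision Loss]
For a valid class $\K$,
\[
  \cdl_\K(J)=\sup_{\ell\in\Lall,\ \kappa\in\K}\E[\ell(p,y)-\ell(\kappa(p),y)].
\]
Taking $\kappa$ to be the identity shows that $\cdl_\K(J)\ge0$.
\end{definition}

\subsection{Calibration Decision Loss and Weight-Restricted Calibration}

The following is \cite[Theorem 5.2]{GSTT25}, where the constant in the lower bound is left unspecified.

\begin{theorem}[Main Theorem]\label{thm:main}
For every valid class $\K$ and every distribution $J$ on $[0,1]\times\{0,1\}$,
\[
  \tfrac13\,\ce_{\thr'(\K)}(J)^2\;\le\;\cdl_\K(J)\;\le\;2\,\ce_{\thr'(\K)}(J).
\]
\end{theorem}

Neither exponent can be improved \cite[Appendix C]{GSTT25}.

\paragraph{Proof Sketch.} Suppose a weight $w\in\thr'(\K)$ has $\E[w(p)(y-p)]=\alpha>0$. The update $q=p+\alpha w(p)$ lowers the expected squared loss by exactly $\alpha^2$. This update need not belong to $\K$, so we cannot use it directly. However, the squared loss is an integral over $v$ of losses that see only which side of $v$ the prediction is on. To such a loss, the update looks simple: it has no effect when $|p-v|>\alpha$, and it puts the prediction on side $w(p)$ when $|p-v|<\alpha$. We cut this window into three pieces, on each of which $\K$ can imitate the update. The gain at each $v$ is then at most $3\,\cdl_\K(J)$, and integrating gives $\alpha^2\le3\,\cdl_\K(J)$.

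\paragraph{Relation to earlier proofs.} The lower bound in \cite{GSTT25} begins with an estimate for small intervals (Lemma 5.5 there). It then runs two separate quantile-partition arguments, one for superlevel sets and one for intervals (Lemmas 5.6 and 5.7). Each accounts for atoms at the cut points and balances a discretization error against the number of cells, and the first has three cases per cell. We replace the small-interval estimate and both partition arguments with one exact integral, which handles both kinds of weight at once.

Several ingredients are borrowed. The update $p+\alpha w(p)$ is the one used by B{\l}asiok, Gopalan, Hu and Nakkiran \cite{BGHN23} for Lipschitz weights. Writing the squared loss as an integral of threshold losses is classical \cite{SAM66,Sch89}, and we use the V-shaped form of these losses from \cite{LHSW22,KLST23}. Clamping a post-processing to an interval, after trimming the interval so that its endpoints have the right signs, is an idea from the proof of \cite[Lemma 5.6]{GSTT25}; it becomes our Lemma~\ref{lem:three}. Our upper bound is the outcome indistinguishability argument of \cite{GHKRW23,GSTT25}, arranged so that it needs no representation theorem for proper losses. The new observation is that the squared-loss update can be charged to $\cdl_\K$ one threshold at a time, even when it lies outside $\K$.

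\subsection{Testing and Auditing}

\begin{definition}[Testers and Auditors]
An \emph{$(\alpha,\beta)$-tester} for $\cdl_\K$ sees i.i.d.\ samples from $J$. With probability at least $2/3$, it must reject when $\cdl_\K(J)>\alpha$ and accept when $\cdl_\K(J)\le\beta$. An \emph{$(\alpha,\beta)$-auditor} has the same rejection requirement, but has to accept only when $\ece(J)\le\beta/2$.
\end{definition}

\begin{theorem}[Sample Complexity]\label{thm:samples}
Let $\K$ be valid and let $d$ be the VC dimension of $\thr(\K)$.
\begin{enumerate}
\item For all $\alpha,\eps\in(0,1)$, some $(\alpha,\alpha-\eps)$-tester for $\cdl_\K$ uses $O(d/\eps^2)$ samples.
\item For all $\alpha\in(0,1/4)$, every $(\alpha,0)$-auditor for $\cdl_\K$ uses at least $\sqrt{d/3}$ samples.
\end{enumerate}
\end{theorem}

This implies \cite[Theorem 4.1]{GSTT25}, which has an extra factor $\log(1/\eps)$ in the first part and takes $\alpha=1/8$ in the second.

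\section{Preliminaries}

Fix a valid class $\K$ and a distribution $J$. Let $\T$ be the set of pointwise limits of sequences in $\thr(\K)$.

A \emph{step at $u$} is a function $s:[0,1]\to\{\pm1\}$ that equals $-1$ to the left of $u$ and $+1$ to the right of $u$, with either value allowed at $u$. Every nondecreasing $\pm1$-valued function is a step. A step at $u$ is the pointwise limit of $s_{u_n}$, where either $u_n=u$ for all $n$ or $u_n=u+1/n$.

\begin{lemma}[Closure]\label{lem:closure}
\leavevmode
\begin{enumerate}
\item If $s$ is a step and $\kappa\in\K$, then $s\circ\kappa\in\T$; in particular $s\in\T$. If $s=s_u$, then $s\circ\kappa\in\thr(\K)$.
\item If $w\in\thr(\K)$, then $\thr(\K)$ contains $w\circ\tau_t$ for all $t$, and $p\mapsto w([p]_a^b)$ for all $0\le a\le b\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, use $s_u=s_{1/2}\circ\tau_{1/2-u}$ and take limits. For the second, $\K$ is closed under $\kappa\mapsto\kappa\circ\tau_t$, and $p\mapsto[p]_a^b$ is the composition of $\tau_a(\tau_{-a}(p))=\max(p,a)$ with $\tau_{b-1}(\tau_{1-b}(p))=\min(p,b)$.
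\end{proof}

Next we record what $\cdl_\K$ says about a single threshold. Thresholds outside $(0,1]$ never produce a gain:
\begin{equation}\label{eq:outside}
  (z-s_v(p))(y-v)\le0\qquad\text{for all } z\in\{\pm1\} \text{ and } v\notin(0,1].
\end{equation}
Indeed, $v\le0$ gives $s_v(p)=1$ and $y\ge v$, while $v>1$ gives $s_v(p)=-1$ and $y<v$.

\begin{lemma}[V-Shaped Regret]\label{lem:regret}
If $g\in\T$ and $s$ is a step at $u$, then
\[
  \E[(g(p)-s(p))(y-u)]\le\cdl_\K(J).
\]
\end{lemma}

\begin{proof}
By bounded convergence it suffices to treat $g=s_{1/2}\circ\kappa$ and $s=s_u$, for all $\kappa\in\K$ and $u\in\R$. By \eqref{eq:outside} we may assume $u\in(0,1]$. Then $g=s_u\circ\kappa'$ for $\kappa'=\tau_{u-1/2}\circ\kappa\in\K$. The V-shaped loss $\ell(q,y)=-s_u(q)(y-u)$ is in $\Lall$: its mean under $\Ber(p)$ is $-s_u(q)(p-u)$, which is minimized at $q=p$, and $|\ell(q,1)-\ell(q,0)|=1$. The expectation in the lemma equals $\E[\ell(p,y)-\ell(\kappa'(p),y)]$.
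\end{proof}

For upper bounds, we need one standard fact about general proper losses.

\begin{lemma}[Monotonicity]\label{lem:monotone}
If $\ell$ is proper, then $\ell(\cdot,0)$ is nondecreasing and $\ell(\cdot,1)$ is nonincreasing.
\end{lemma}

\begin{proof}
For $a<b$, the affine function $D(t)=\E_{y\sim\Ber(t)}[\ell(b,y)-\ell(a,y)]$ satisfies $D(a)\ge0\ge D(b)$. It is therefore nonincreasing, so $D(0)\ge0\ge D(1)$.
\end{proof}

\section{Relation to Weight-Restricted Calibration}

In this section we prove Theorem~\ref{thm:main}. For a function $f:[0,1]\to\{\pm1\}$ and a nonempty interval $I\subseteq[0,1]$, let $f^I$ be the function that equals $f$ on $I$, equals $-1$ to the left of $I$, and equals $+1$ to the right of $I$. The first lemma splits a window into pieces on which $\K$ can imitate a given weight. The second bounds the gain on each piece.

\begin{lemma}[Three Pieces]\label{lem:three}
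Let $w\in\thr'(\K)$. Every interval $W\subseteq[0,1]$ can be partitioned into at most three intervals $I$, each with $w^I\in\T$.
\end{lemma}

\begin{proof}
Let $L$ be the maximal initial segment of $W$ on which $w=+1$, let $R$ be the maximal final segment on which $w=-1$, and let $M=W\setminus(L\cup R)$. Discard any of these that is empty. The functions $w^L$ and $w^R$ are steps, so they lie in $\T$.

A point $x\in W$ belongs to $M$ exactly when there are $a\le x\le b$ in $W$ with $w(a)=-1$ and $w(b)=+1$. So $M$ is the union of all such intervals $[a,b]$. The convex hull of two of them is another, and hence a nonempty $M$ is the union of an increasing sequence $[a_n,b_n]$ of them. In this case $w$ is not one of the nonincreasing functions $-s_v$, so $w\in\thr(\K)$. The functions $w^{[a_n,b_n]}(p)=w([p]_{a_n}^{b_n})$ lie in $\thr(\K)$ by Lemma~\ref{lem:closure}, and they converge pointwise to $w^M$.
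\end{proof}

\begin{lemma}[One Piece]\label{lem:one}
If $w^I\in\T$, then for every $v\in\R$,
\[
  \E\bigl[\one[p\in I]\,(w(p)-s_v(p))(y-v)\bigr]\le\cdl_\K(J).
\]
\end{lemma}

\begin{proof}
Let $u$ be the point of the closure of $I$ nearest to $v$. Replacing the factor $y-v$ by $y-u$ cannot decrease the integrand: if $u<v$ then $w-s_v=w+1\ge0$ on $I$, and if $u>v$ then $w-s_v=w-1\le0$ on $I$. Now $\one_I\cdot(w-s_v)=w^I-(s_v)^I$, and $(s_v)^I$ is a step at $u$. Apply Lemma~\ref{lem:regret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Upper Bound]
Fix $\ell\in\Lall$ and $\kappa\in\K$, and put $h(q)=\ell(q,0)-\ell(q,1)$. Since $\ell(q,y)=\E_{\tilde y\sim\Ber(p)}[\ell(q,\tilde y)]-h(q)(y-p)$ and $\ell$ is proper,
\[
  \ell(p,y)-\ell(\kappa(p),y)\le\bigl(h(\kappa(p))-h(p)\bigr)(y-p).
\]
Consider the expectation of the right side as a linear function of $h$. With $s_u$ in place of $h$, it is at most $2\,\ce_{\thr'(\K)}(J)$, because both $s_u\circ\kappa$ and $-s_u$ lie in $\thr'(\K)$. By bounded convergence, the same bound holds for every step. Finally, $h$ takes values in $[-1,1]$ and is nondecreasing by Lemma~\ref{lem:monotone}, so it is an average of steps: $h(q)=\frac12\int_{-1}^1\sign_+(h(q)-t)\,dt$.
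\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Lower Bound]
Both constants $\pm1$ lie in $\thr'(\K)$, so $\ce_{\thr'(\K)}(J)\ge0$. It therefore suffices to show $\alpha^2\le3\,\cdl_\K(J)$ whenever $w\in\thr'(\K)$ and $\alpha=\E[w(p)(y-p)]>0$. For $v\in\R$, let
\[
  G(v)=\E\bigl[\one[|p-v|\le\alpha]\,(w(p)-s_v(p))(y-v)\bigr].
\]
Lemmas~\ref{lem:three} and~\ref{lem:one} give $G(v)\le3\,\cdl_\K(J)$ for $v\in(0,1]$, and \eqref{eq:outside} gives $G(v)\le0$ for all other $v$. By Fubini's theorem and the substitution $t=p-v$,
\begin{align*}
  3\,\cdl_\K(J)\ge\int_\R G(v)\,dv
  &=\E\left[\int_{-\alpha}^{\alpha}\bigl(w(p)-\sign_+(t)\bigr)(y-p+t)\,dt\right]\\
  &=\E\bigl[2\alpha\,w(p)(y-p)-\alpha^2\bigr]=\alpha^2.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The constant $3$ counts the pieces in Lemma~\ref{lem:three}. When $\K$ consists of all post-processings, one piece suffices, and the proof gives the bounds $\ece^2\le\cdl\le2\,\ece$ of \cite{KLST23,HW24} with the same constants.
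\end{remark}

\section{Sample Complexity of Testing and Auditing}

The upper bound uses the standard uniform convergence theorem \cite[Theorem 8.3.23]{Ver18}: under the usual measurability conventions, a class of events of VC dimension $d\ge1$ and the empirical distribution $S$ of $n$ i.i.d.\ samples from $J$ satisfy $\E_S\sup_A|S(A)-J(A)|\le C\sqrt{d/n}$, where $C$ is an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:samples}, Upper Bound]
For each $b\in\{0,1\}$, the events $\{w(p)=1,\ y=b\}$ with $w\in\thr(\K)$ form a class of VC dimension $d$, and $d\ge1$ since $\thr(\K)$ contains every $s_u$. By Markov's inequality, $n=O(d/\eps^2)$ samples ensure that, with probability at least $2/3$, all these events satisfy $|S(A)-J(A)|\le\eps/8$. Assume this holds. By bounded convergence it extends to all $w\in\T$.

Fix $\ell\in\Lall$ and $\kappa\in\K$. By Lemma~\ref{lem:monotone}, the functions $f_b(q)=(-1)^b(\ell(q,b)-\ell(0,b))$ are nonnegative and nondecreasing. The definition of $\Lall$ gives $f_0(1)+f_1(1)\le2$. Under both $J$ and $S$,
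\[
  \E[\ell(\kappa(p),y)-\ell(0,y)]=\sum_{b\in\{0,1\}}(-1)^b\int_0^{f_b(1)}\Pr[f_b(\kappa(p))\ge t,\ y=b]\,dt.
\]
The events on the right are of the form above, by Lemma~\ref{lem:closure}. So the left side changes by at most $\eps/4$ when $J$ is replaced by $S$. Applying this to $\kappa$ and to the identity, and taking suprema, gives $|\cdl_\K(S)-\cdl_\K(J)|\le\eps/2$. The tester accepts exactly when $\cdl_\K(S)\le\alpha-\eps/2$.
\end{proof}

For the lower bound we keep the instances and the birthday argument of \cite{GSTT25}, which follow \cite{GHR24}. That proof uses a concentration bound to show that most labelings of a shattered set have large $\cdl_\K$. We show that every labeling does. For unrestricted post-processings, a similar observation appears in \cite[Example 2]{BHNU26}.

\begin{proof}[Proof of Theorem~\ref{thm:samples}, Lower Bound]
Take a set of $d$ points shattered by $\thr(\K)$; if $d=\infty$, run the argument on arbitrarily large finite shattered sets. One of $[0,1/2]$ and $[1/2,1]$ contains at least half of the points. Translating these by $\pm1/4$ gives a set $Q\subseteq[1/4,3/4]$ with $|Q|\ge d/2$, which is shattered by Lemma~\ref{lem:closure}.

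For $z:Q\to\{0,1\}$, let $J_z$ draw $p$ uniformly from $Q$ and set $y=z(p)$. Choose $g\in\thr(\K)$ equal to $2z-1$ on $Q$. Apply Lemma~\ref{lem:regret} to $J_z$, first with the step at $1/4$ that is $+1$ on $Q$, then with the step at $3/4$ that is $-1$ on $Q$:
\begin{align*}
  \cdl_\K(J_z)&\ge\E_{J_z}[(2y-2)(y-\tfrac14)]=\tfrac12\Pr\nolimits_{J_z}[y=0],\\
  \cdl_\K(J_z)&\ge\E_{J_z}[2y\,(y-\tfrac34)]=\tfrac12\Pr\nolimits_{J_z}[y=1].
\end{align*}
Averaging gives $\cdl_\K(J_z)\ge1/4$. Thus an $(\alpha,0)$-auditor accepts each $J_z$ with probability at most $1/3$. It accepts with probability at least $2/3$ the perfectly calibrated distribution $J_{\mathrm{cal}}$ in which $p$ is uniform on $Q$ and $y\sim\Ber(p)$.

Now draw $z(q)\sim\Ber(q)$ independently for each $q\in Q$, and compare $n$ samples from $J_z$ with $n$ samples from $J_{\mathrm{cal}}$. The predictions $p_1,\dots,p_n$ have the same law in both experiments. Given distinct predictions, the labels are independent with $y_i\sim\Ber(p_i)$ in both. The two acceptance probabilities therefore differ by at most the probability of a repeated prediction, so $1/3\le\binom n2/|Q|\le n^2/d$.
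\end{proof}

\begin{thebibliography}{GHKRW23}

\bibitem[BGHN23]{BGHN23}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran.
When does optimizing a proper loss yield calibration?
In \emph{NeurIPS}, 2023. arXiv:2305.18764.

\bibitem[BHNU26]{BHNU26}
K.~Bairaktari, L.~Hu, H.~L.~Nguyen, and J.~Ullman.
Testable and actionable calibration for full swap regret.
arXiv:2605.17749, 2026.

\bibitem[GHKRW23]{GHKRW23}
P.~Gopalan, L.~Hu, M.~P.~Kim, O.~Reingold, and U.~Wieder.
Loss minimization through the lens of outcome indistinguishability.
In \emph{ITCS}, 2023.

\bibitem[GHR24]{GHR24}
P.~Gopalan, L.~Hu, and G.~N.~Rothblum.
On computationally efficient multi-class calibration.
In \emph{COLT}, 2024.

\bibitem[GKSZ22]{GKSZ22}
P.~Gopalan, M.~P.~Kim, M.~Singhal, and S.~Zhao.
Low-degree multicalibration.
In \emph{COLT}, 2022.

\bibitem[GSTT25]{GSTT25}
P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala.
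Efficient calibration for decision making.
arXiv:2511.13699, 2025.

\bibitem[GSTT26]{GSTT26}
P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala.
The importance of being smoothly calibrated.
arXiv:2603.16015, 2026.

\bibitem[HW24]{HW24}
L.~Hu and Y.~Wu.
Calibration error for decision making.
arXiv:2404.13503, 2024. Conference version in \emph{FOCS}, 2024.

\bibitem[KLST23]{KLST23}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng.
U-calibration: Forecasting for an unknown agent.
In \emph{COLT}, 2023.

\bibitem[LHSW22]{LHSW22}
Y.~Li, J.~D.~Hartline, L.~Shan, and Y.~Wu.
Optimization of scoring rules.
In \emph{EC}, 2022.

\bibitem[RSBRW25]{RSBRW25}
R.~Rossellini, J.~A.~Soloff, R.~F.~Barber, Z.~Ren, and R.~Willett.
Can a calibration metric be both testable and actionable?
arXiv:2502.19851, 2025.

\bibitem[SAM66]{SAM66}
E.~H.~Shuford, A.~Albert, and H.~E.~Massengill.
Admissible probability measurement procedures.
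\emph{Psychometrika}, 31(2), 1966.

\bibitem[Sch89]{Sch89}
M.~J.~Schervish.
A general method for comparing probability assessors.
\emph{Annals of Statistics}, 17(4), 1989.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, first edition, 2018.

\end{thebibliography}

\end{document}
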